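# The Minimum Clearance for Pulling a Rigidly Gripped Plug by Tilting an Aerial Manipulator Does Not Depend on the Detection Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aerial manipulator that pulls a plug out of a socket is thrown back when the plug gives way. We determine how much room this task needs, and show that a fast reaction is not required. In our model the vehicle follows its commands, grips the plug rigidly, and pulls by tilting at constant altitude with bounded pitch rate and acceleration. The plug separates at an unknown force $F$. The least clearance is an explicit function of $F$, close to $5F^2/(3m^2g\alpha)$ for small forces, where $m$ is the mass and $\alpha$ is the pitch acceleration limit. No controller in this model does better, even if it knows $F$ and detects the separation instantly. A rocking pull of slowly growing amplitude comes arbitrarily close to this value for all attainable $F$ at once, under any finite detection delay $h$. The delay is paid for in task time, whose optimal order is $h^2$. In contrast, a ramp needs a clearance of at least order $h^2$, and a wire that is kept taut needs order $h$. We also obtain delay-independent clearance bounds for arms with frozen joints and for linearized manipulators with arbitrary arm motion.

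## I. INTRODUCTION

A multirotor pulls horizontally by tilting its thrust. When the pulled object comes loose, the tilt remains, and the vehicle accelerates until it has rotated back. Whether the task is possible near people or structures depends on how far the vehicle travels in the meantime.

Byun et al. [1] modeled this task as a hybrid automaton. Their vehicle increases its tilt along a ramp and switches to a stabilizing mode once the plug is out. They analyze how closely disturbance-observer (DOB) controllers keep the vehicle to its nominal motion in each mode. The size of the excursion is not bounded there, and in the experiment an operator triggers the switch. Two questions remain. What is the smallest clearance that any controller can achieve? How much of it is lost when the separation is noticed late?

For a rigidly gripped plug pulled by tilting, we answer the first question exactly, and the answer to the second is that nothing need be lost. A free vehicle that rocks periodically comes to rest at every peak of its tilt. At that instant its state is the same as that of a vehicle still attached to the socket. If the amplitude grows slowly, the plug can separate only near such a peak. The vehicle therefore enters a bounded motion without having to notice anything. We prove that the fastest such rocking also sweeps the shortest possible distance.

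### A. Related Works

Hybrid models of aerial contact appear in [2], and the inner loops of [1] build on the DOB of [3]. Later work on extraction improves the recovery transient [4], compensates for the reaction time of a teleoperator [5], and enforces rotor limits during the pull [6]. These works design particular controllers. We know of no lower bound on the excursion that holds for all controllers.

Delay has been quantified for related safety problems. The escape certificate of [7] charges a quadrotor for the distance covered during its delay and reorientation. In the pendulum model of [8], the push that a humanoid can withstand decreases exponentially with latency. In both cases delay consumes the safety margin. Plug-pulling differs because the robot causes the event and can influence its timing.

Our lower bound adapts the comparison method of Kolmogorov [9]. For small angles and a trajectory defined on the whole time axis, it reduces to the classical sharp inequality $\|\ddot x\|_\infty^2\le\frac65\|x\|_\infty\|x^{(4)}\|_\infty$, whose extremal function is an Euler spline. Comparison theorems for nonlinear function classes appear in [10]. We need a half-line version with a rate limit and variable thrust, and we prove it directly. Shaping a command to remove residual motion is the idea of input shaping [11], and pulsed withdrawal forces are used in practice [12]. The new step here is to use the extremal motion as the pull itself.

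### B. Contributions

All results assume that the vehicle follows its commands and that drag is negligible.

- For pulling by tilting, we give a lower bound on the clearance that holds for every controller, with a correction term for altitude changes (Theorem 1).
- With a rigid grip at constant altitude, one strategy attains this bound up to any $\varepsilon>0$, for all attainable thresholds and any given finite delay $h$ (Theorem 2).
- Among tilting strategies that keep a fixed clearance over an interval of thresholds, the optimal task time has order $h^2$ (Theorems 2 and 3).
- Tilting along a ramp needs clearance of at least order $h^2$. With a wire kept taut, the optimal clearance is linear in $h$, and we find its slope (Theorem 4).
- With frozen joints, the clearance can still be bounded independently of $h$. For linearized manipulators with convex, time-reversible limits, any steady pull with fast detection can be nearly matched under any delay, up to a translation of the swept region (Theorem 5).

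### C. Outline

Section II sets up the model, and Section III constructs the trajectory. Section IV determines the minimum clearance. Section V treats task time, ramps, wires and other arms. Section VI gives an example and discusses the limitations.

## II. PROBLEM SETUP

### A. Notations

The unit vector $e_1$ points along the socket axis away from the wall, and $e_3$ points up. The manipulator has total mass $m$, center of mass $c$, thrust $T\ge0$, Euler angles $\eta=(\phi,\theta,\psi)$ and joint angles $\gamma$. The angles are chosen so that the thrust direction is

$$n=(\cos\phi\sin\theta,\ -\sin\phi,\ \cos\phi\cos\theta).$$

Thus a positive pitch $\theta$ pulls on the plug. The gripper position, measured from the socket, is $p=c+p_{CE}(\eta,\gamma)$ with $p_{CE}$ smooth.

We write $\operatorname{osc}f=\sup f-\inf f$, and $\operatorname{TV}$ denotes total variation. We fix a smooth function $\beta\ge0$ with support in $(0,1)$ and integral one.

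### B. Hybrid Model

**Assumption 1.** The variables $\xi=(T,\eta,\gamma)$ follow their commands before and after the separation. Drag and the mass of the plug are negligible.

The inner loops of [1] are designed to approach this ideal tracking.

**Assumption 2.** The gripper holds the plug through a spherical joint, which can both push and pull. The plug stays fixed until the axial force on it first reaches an unknown threshold $F=ma>0$. It then separates without an impulse.

The joint and the threshold are those of the model in [1]. We call this a *rigid grip*. Define the *blocked force* of a command, per unit mass, by

$$\Lambda=\frac Tm\,n-ge_3+\ddot p_{CE}.\tag{1}$$

By Newton's law, the force on an attached plug is $m\Lambda$, and a free gripper has acceleration $\Lambda$. The hybrid dynamics are therefore

$$p=0\ \ (t\le t_*),\qquad \ddot p=\Lambda\ \ (t>t_*),\qquad t_*=\inf\{t:\Lambda_1(t)\ge a\},\tag{2}$$

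with $\dot p(t_*)=0$.

### C. Scenario

**Definition 1 (Strategy with delay $h$).** A strategy consists of a nominal command $\xi^\infty$ on $[0,\infty)$ that starts from hover and, for each threshold, a command that agrees with $\xi^\infty$ up to time $t_*+h$.

This covers every deterministic controller that learns of the separation only after a delay $h$.

The pitch is *admissible* if $\dot\theta$ is Lipschitz and

$$|\theta|\le\theta_m<\pi/2,\qquad|\dot\theta|\le\omega,\qquad|\ddot\theta|\le\alpha.\tag{3}$$

Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $g,\alpha,\omega,\theta_m$.

**Definition 2 (Tilting).** A command is *tilting* if its pitch is admissible, $\phi=0$, $T=mg/\cos\theta$, and the arm keeps $p_{CE}$ constant. A strategy is tilting if all its commands are.

We assume that such commands are available. A two-joint arm can keep $p_{CE}$ constant wherever its inverse kinematics are regular. No arm motion is needed for a link attached at the center of mass, as in [13].

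A tilting command has $\Lambda=g\tan\theta\,e_1$. Write $a=g\tan\Theta$ with $\Theta\in(0,\theta_m]$, and let $x$ be the axial displacement of the center of mass. The plug separates at the first time $t_\Theta$ at which $\theta=\Theta$. Afterwards a tilting command gives

$$\ddot x=g\tan\theta,\qquad x(t_\Theta)=\dot x(t_\Theta)=0.\tag{4}$$

**Definition 3 (Clearance).** The *clearance* is $W(\Theta)=\operatorname{osc}x$, taken over $t\ge t_\Theta$. The *altitude range* $H$ is the oscillation of $c_3$ over the same times.

## III. TRAJECTORY GENERATION

### A. The Rocking Wave

Starting from rest, the pitch can change by at most

$$D(t)=\int_0^t\min\{\alpha u,\omega\}\,du$$

in time $t$. For $A\in(0,\theta_m]$, put $L=L(A)=2D^{-1}(A)$ and define

$$\vartheta_A(t)=A-D(|t|)\ \ (|t|\le L/2),\qquad\vartheta_A(t+L)=-\vartheta_A(t).$$

This even, admissible wave repeats the fastest rest-to-rest slew between $A$ and $-A$. On $[0,L]$ it satisfies

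$$-\dot\vartheta_A=\min\{\alpha t,\omega,\alpha(L-t)\}=V_A(\vartheta_A),\qquad V_A(u)=\min\{\omega,\sqrt{2\alpha(A-|u|)}\}.$$

Also $2\sqrt{2A/\alpha}\le L(A)\le C\sqrt A$.

A vehicle that starts at rest with $\ddot x=g\tan\vartheta_A$ moves monotonically during $[0,L]$. It comes to rest again after the distance

$$R(A)=g\int_0^{L}(L-t)\tan\vartheta_A\,dt=g\int_0^{L/2}(L-2t)\tan\big(A-D(t)\big)\,dt,\tag{5}$$

and then retraces its path. We set $\vartheta_0=0$ and $R(0)=0$.

**Remark 1.** The function $R$ is continuous. For $0\le s\le1$ we have $L(sA)\le L(A)$, and $\tan(sA-D)\le s\tan(A-D)$ whenever $0\le D\le sA$. Hence

$$R(sA)\le sR(A).\tag{6}$$

In particular, $R$ is increasing. If $\omega^2\ge2\alpha A$, then

$$R(A)=\frac{4gA}{\alpha}\int_0^1(1-u)\tan\big(A(1-u^2)\big)\,du=\frac{5gA^2}{3\alpha}\big(1+O(A^2)\big).\tag{7}$$

### B. Trajectory for Each Mode

The *rocking strategy* is tilting. It has a small step $\delta$, a large duration $N$, and three modes.

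*1) Pulling (PL) mode.* Set

$$A_k=\min\{k\delta,\theta_m\},\qquad B_k=\tfrac12(A_k+A_{k+1}),\qquad t_0=0,\qquad t_{k+1}=t_k+L(B_k).$$

On $[t_k,t_{k+1}]$, command

$$\theta(t)=(-1)^k\Big[\vartheta_{B_k}(t-t_k)-\tfrac12(A_{k+1}-A_k)\Big].\tag{8}$$

This pitch is admissible, with $\theta(t_k)=(-1)^kA_k$ and $\dot\theta(t_k)=0$. The mode ends at the first even node $t_j$ at or after the time when the separation is reported.

*2) Stabilizing (ST) mode.* Fix a smooth function $s:[0,1]\to[0,1]$ that equals $1$ near $0$ and $0$ near $1$. With $\rho=1+N^{-1/2}$, command

$$\theta(t_j+t)=s(t/N)\,\vartheta_{A_j}(t/\rho),\qquad0\le t\le N.\tag{9}$$

Here $|\dot\theta|\le\omega/\rho+C/N$ and $|\ddot\theta|\le\alpha/\rho^2+C/N$, so (9) is admissible for large $N$.

*3) Free-flight (FF) mode.* Let $v$ be the remaining velocity, which can be computed from the separation time. Restart the clock and command $g\tan\theta=-v\beta(t)$. For small $v$ this is admissible, and it stops the vehicle within the distance $|v|$.

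The first two modes use no information about the plug except the report that it is out.

## IV. CLEARANCE ANALYSIS

### A. Lower Bound for Every Controller

**Theorem 1.** *Suppose that the command is tilting up to the separation. Afterwards, allow any admissible pitch, any locally bounded thrust $T\ge0$, any roll $|\phi|<\pi/2$ and any arm motion. Then*

$$W(\Theta)+6\,\Theta\sec^2\theta_m\;H\ \ge\ R(\Theta).\tag{10}$$

*In particular, $W(\Theta)\ge R(\Theta)$ at constant altitude, even if $\Theta$ is known and $h=0$.*

The proof starts from a comparison with the rocking wave.

**Lemma 1.** *Let $\theta$ be admissible on $[0,\infty)$ with $\theta(0)>0$ and $\dot\theta(0)\ge0$. Extend it evenly to $\mathbb R$, and put $A=\sup|\theta|$. For every $\epsilon>0$ there are a time $\bar t$ and a sign $\varsigma$ such that*

$$\varsigma\tan\theta(\bar t+t)\ge\tan\vartheta_A(t)-\epsilon\qquad\text{for }|t|\le L(A).$$

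*Proof.* We first show that $|\dot\theta|\le V_A(\theta)$ for $t\ge0$.

If $\theta\dot\theta\ge0$, the pitch must be able to stop within $[-A,A]$. Hence $|\theta|+\dot\theta^2/(2\alpha)\le A$.

If $\theta\dot\theta<0$, then $\dot\theta$ has an earlier zero. When $\theta>0>\dot\theta$, this follows from $\dot\theta(0)\ge0$. When $\theta<0<\dot\theta$, it follows from $\theta(0)>0$. Integrating $\dot\theta\ddot\theta$ from the last such zero gives $\dot\theta^2\le2\alpha(A-|\theta|)$ again. Together with $|\dot\theta|\le\omega$, this proves the claim, which then holds almost everywhere for the even extension.

The function $\Phi(u)=\int_u^A dw/V_A(w)$ is the inverse of $\vartheta_A$ on $[0,L]$. For either sign, $\Phi(\varsigma\theta(t))$ is continuous, and it is locally $1$-Lipschitz wherever its value lies in $(0,L)$. It is therefore $1$-Lipschitz on $\mathbb R$. Consequently

$$\varsigma\theta(\bar t+t)\ge\vartheta_A\big(\min\{L,\ |t|+\Phi(\varsigma\theta(\bar t))\}\big).$$

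Choose $\bar t$ and $\varsigma$ with $\varsigma\theta(\bar t)$ close to $A$, and use uniform continuity. ∎

**Lemma 2.** *Let $\chi(t)=\max\{L(A)-|t|,0\}$ and $f=\chi\tan\vartheta_A$. Then $g\int f=2R(A)$ and $\operatorname{TV}(\dot f)\le24AS$, where $S=\sec^2\theta_m$.*

*Proof.* The first claim is (5). For the second, write

$$\dot f=\dot\chi\tan\vartheta_A+\chi\dot\vartheta_A\sec^2\vartheta_A.$$

The first term has jumps of total size $4\tan A$ and continuous variation $4\tan A$. It contributes at most $8AS$.

On $[0,L]$, the function $\chi|\dot\vartheta_A|$ rises from $0$ to $2A$ and then falls to $0$. The factor $\sec^2\vartheta_A$ is at most $S$ and has variation at most $2S$ there. The second term is continuous, so it contributes at most $4A\cdot S+2A\cdot2S$ on each half-line. ∎

*Proof of Theorem 1.* Assume that $W$ and $H$ are finite. Shift time so that $t_\Theta=0$, and write $z=c_3$. Since $0$ is the first time at which $\theta=\Theta$, we have $\dot\theta(0)\ge0$.

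After the separation, whatever the arm does,

$$\ddot x=(g+\ddot z)\tan\theta,\qquad g+\ddot z\ge0.$$

Because $\dot x(0)=\dot z(0)=0$, these relations hold on $\mathbb R$ for the even extensions of $x$, $z$ and $\theta$.

Apply Lemma 1, noting that $A\ge\Theta$. With $\ddot x$ and $\ddot z$ evaluated at $\bar t+t$,

$$2W\ge\varsigma\big[x(\bar t+L)-2x(\bar t)+x(\bar t-L)\big]=\varsigma\int\chi\,\ddot x\,dt\ge\int(g+\ddot z)f\,dt-\epsilon\,(gL^2+2H).$$

Subtract the midpoint of its range from $z$ and integrate by parts twice. Lemma 2 gives

$$\Big|\int\ddot z f\,dt\Big|\le\tfrac12H\operatorname{TV}(\dot f)\le12ASH.$$

Letting $\epsilon\to0$ yields $W+6ASH\ge R(A)$. Multiply by $\Theta/A\le1$ and use (6) to obtain (10). ∎

**Remark 2.** The value $R(\Theta)$ does not involve $\theta_m$. At constant altitude, the ability to tilt beyond $\Theta$ does not reduce the clearance. Cutting the thrust can reduce it, but halving it costs an altitude range of at least $R(\Theta)/(12\Theta\sec^2\theta_m)$.

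### B. Analysis of the Entire Operation

**Theorem 2.** *For every $\varepsilon>0$ there are $N$, $\delta_0$ and $C_\varepsilon$ with the following property. For every $h\ge0$ and every $\Theta\in(0,\theta_m]$, the rocking strategy with $\delta=\delta_0/(1+h)^2$ extracts the plug, satisfies*

$$-\varepsilon\le x(t)\le R(\Theta)+\varepsilon\qquad\text{for all }t,\tag{11}$$

*and is hovering by time $C_\varepsilon(1+h)^2$.*

*Suppose instead that the report arrives at an arbitrary time within $h$ of the separation, that $\Lambda_1$ has a continuous error of size at most $g\delta$, and that $\Theta\le\theta_m-\delta$. Then the plug is still extracted, and (11) holds until the end of the ST mode, where the speed is at most $\varepsilon$.*

Together, Theorems 1 and 2 show that, for every finite $h$ and every $\Theta$,

$$\inf_{\text{tilting strategies with delay }h}W(\Theta)=R(\Theta).\tag{12}$$

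A single strategy approaches this value for all $\Theta$. By (11), it also moves at most $\varepsilon$ toward the wall from its starting point.

We first analyze the ST mode by averaging.

**Lemma 3.** *A free vehicle that starts (9) at rest at $x=0$, with amplitude $A\in[0,\theta_m]$, satisfies*

$$-CN^{-1/2}\le x\le R(A)+CN^{-1/2}.$$

*Its final speed is at most $CN^{-2}$.*

*Proof.* The case $A=0$ is trivial. Otherwise put $l=\rho L(A)$ and

$$G_0(\tau,t)=g\tan\big(s(\tau)\vartheta_A(t/\rho)\big),\qquad G_{i+1}(\tau,t)=-\frac12\int_t^{t+l}G_i(\tau,u)\,du.$$

Each $G_i$ changes sign when $t$ increases by $l$, and $\partial_tG_{i+1}=G_i$. These functions and their $\tau$-derivatives are bounded uniformly in $A$ and $N$.

Since $G_0$ is even in $t$, we have $G_1(\tau,0)=0$. Also $G_1\ge0$ on $[0,l]$. Hence

$$\max_t|G_2(\tau,t)|=-G_2(\tau,0)=\int_0^{l/2}(l/2-t)\,G_0\,dt\le\tfrac12\rho^2R(A),$$

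with equality where $s=1$.

Evaluate

$$y(t)=G_2-\frac2N\partial_\tau G_3+\frac3{N^2}\partial_\tau^2G_4$$

at $\tau=t/N$. Direct differentiation gives

$$\ddot y=G_0+\frac4{N^3}\partial_\tau^3G_3+\frac3{N^4}\partial_\tau^4G_4.$$

Because $s$ is constant near both ends, $y(0)=-\frac12\rho^2R(A)$ and $\dot y(0)=\dot y(N)=0$.

Since $\ddot x=G_0$, it follows that $x=y+\frac12\rho^2R(A)+O(1/N)$ on $[0,N]$, and that $\dot x(N)=O(N^{-2})$. Finally, $|y|\le\frac12\rho^2R(A)+O(1/N)$ and $\rho^2=1+O(N^{-1/2})$. ∎

The next lemma shows that any separation close to a peak is harmless. It permits a nonzero exit speed, for later use.

**Lemma 4.** *For every $\varepsilon>0$ there are $N$ and $\mu\in(0,1]$ such that the following holds whenever $\sqrt\delta\le\sigma\le\mu/(1+h)$. Suppose that the plug separates at a time $t_*\in[t_{k-1},t_{k+1})$, where $k$ is even and $t_{-1}=0$, and that*

$$|t_*-t_k|\le\sigma,\qquad|\dot x(t_*)|\le\sigma,\qquad|A_k-\Theta|\le\sigma.$$

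*Suppose also that the report arrives within time $h$, and that $|\ddot x-g\tan\theta|\le g\delta$ after $t_*$. Then $x-x(t_*)$ lies in $[-\varepsilon,R(\Theta)+\varepsilon]$ from $t_*$ until the end of the ST mode, and the final speed is at most $\varepsilon$.*

*Proof.* Take $x(t_*)=0$. The ST mode begins at an even node $t_j$ with $j\ge k$ and $t_j-t_k\le\sigma+h+2L(\theta_m)$. Every slew lasts at least $L(\delta/2)\ge2\sqrt{\delta/\alpha}$. Therefore

$$0\le A_j-A_k\le\tfrac12\sqrt{\alpha\delta}\,(t_j-t_k)\le C\mu.$$

Thus $R(A_k)$ and $R(A_j)$ tend to $R(\Theta)$ as $\mu\to0$, uniformly in $h$ and $\Theta$. Put $\Delta=R(A_j)-R(A_k)$.

Define a comparison motion $\tilde x$ that rests at $0$ until $t_k$. On $[t_i,t_{i+1}]$, for $k\le i<j$, give it the acceleration $(-1)^ig\tan\vartheta_{B_i}(t-t_i)$. After $t_j$, let it follow (9).

By (5), slew $i$ moves $\tilde x$ monotonically from rest to rest by $(-1)^iR(B_i)$. These lengths are nondecreasing and lie between $R(A_k)$ and $R(A_j)$. Each swept interval therefore contains the preceding one, and the first is $[0,R(B_k)]$. It follows that

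$$-\Delta\le\tilde x\le R(A_j)\ \text{ up to }t_j,\qquad-\Delta\le\tilde x(t_j)\le0,\qquad\dot{\tilde x}(t_j)=0.$$

Lemma 3 extends the first bound to the ST mode, with an error $CN^{-1/2}$.

Extend $x$ by zero before $t_*$. The accelerations of $x$ and $\tilde x$ differ by $O(1)$ between $t_*$ and $t_k$. By (8), they differ by $O(\delta)$ afterwards. The time span is $O(N(1+h))$, so positions and velocities differ by

$$O\big(\sigma N(1+h)+\delta N^2(1+h)^2\big)=O(N^2\mu).$$

Choose $N$ large and then $\mu$ small. ∎

*Proof of Theorem 2.* We treat the exact and perturbed cases together. In both, the plug separates no later than the first even node with $A_k=\theta_m$. This node has $k\le\theta_m/\delta+2$.

Let $k$ now be the even index with $t_*\in[t_{k-1},t_{k+1})$. The slope of $\tan$ is at least one, so $\theta(t_*)\ge\Theta-\delta$, and $\theta<\Theta+\delta$ before $t_*$. If $k\ge2$, applying the latter bound at $t_{k-2}$ gives $A_k<\Theta+3\delta$. For $k=0$ this bound is trivial. Since $\theta(t_*)\le A_k$,

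$$|A_k-\Theta|\le3\delta,\qquad A_k-\theta(t_*)\le4\delta.$$

Within a time $u$ of either end, a slew covers at least the angle $D(u/2)$. Hence $|t_*-t_k|\le L(4\delta)\le C\sqrt\delta$.

For small $\delta_0$, Lemma 4 applies with $\sigma=C\sqrt\delta$ and with a smaller tolerance in place of $\varepsilon$. This proves the bounds through the ST mode. In the exact case, the FF mode adds a displacement no larger than the remaining speed. The total time is at most

$$(\theta_m/\delta+4)L(\theta_m)+h+N+1\le C_\varepsilon(1+h)^2.\qquad∎$$

The strategy also works for a plug that has to slide.

**Corollary 1.** *Replace the threshold by a constant Coulomb friction $mg\tan\Theta$ acting over an unknown depth $\ell\le\bar\ell$. Assume that the plug never slides back, that $\Theta\in[\Theta_1,\Theta_2]\subset(0,\theta_m)$, and that its exit is reported within time $h$. For every $\varepsilon$ and $h$, the rocking strategy with suitable $N$ and sufficiently small $\delta$ extracts the plug. It keeps $x-\ell$ in $[-\varepsilon,R(\Theta)+\varepsilon]$ from the exit until the end of the ST mode.*

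*Proof.* During sliding, $\ddot x=g(\tan\theta-\tan\Theta)$. Fix a small $\kappa<\theta_m-\Theta_2$ and consider the even nodes with $\Theta\le A_k\le\Theta+\kappa$. On the two slews adjacent to such a node,

$$\theta\le\Theta+\kappa-D(|t-t_k|/2).$$

A slide therefore starts within $O(\sqrt\kappa)$ of $t_k$, reaches a speed $O(\kappa^{3/2})$, and stops within $O(\sqrt\kappa)$ of $t_k$. For $\kappa$ small relative to $\Theta_1$, it stops before $t_{k+1}$.

If $A_k\ge\Theta+\kappa/2$, then $\theta\ge\Theta+\kappa/4$ for $|t-t_k|\le D^{-1}(\kappa/4)$. The plug then advances by at least a positive amount that does not depend on $\delta$. The number of such nodes tends to infinity as $\delta\to0$.

Hence, for small $\delta$, the plug exits near one of the nodes considered. Apply Lemma 4 with $\sigma=C\sqrt\kappa$, having chosen $\kappa$ so that $\sigma\le\mu/(1+h)$. ∎

## V. ANALYSIS OF THE DETECTION DELAY

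### A. Task Time

The quadratic time in Theorem 2 has the optimal order.

**Theorem 3.** *Fix $0<\Theta_1<\Theta_2\le\theta_m$ and $\bar W>0$. There is $c_0>0$, depending on these data, such that the following holds for all large $h$. If a tilting strategy with delay $h$ extracts every plug with $\Theta\in[\Theta_1,\Theta_2]$ within clearance $\bar W$, then $t_{\Theta_2}\ge c_0h^2$.*

*Proof.* Let $\theta$ be the nominal pitch, and put

$$\tau=D^{-1}(\Theta_1/2),\qquad\sigma=\frac{4\bar W}{hg\tan(\Theta_1/2)}.$$

Take $h$ so large that $h\ge2\tau$ and $\sigma<\tau$. For $\Theta\in[\Theta_1,\Theta_2]$, the inequality $\dot\theta(t_\Theta)\ge0$ implies $\theta\ge\Theta_1/2$ on $[t_\Theta,t_\Theta+\tau]$.

Suppose that $\Theta<\Theta'\le\Theta_2$ and $t_{\Theta'}\le t_\Theta+\tau$. Compare the vehicles released at these two times. They receive the same command on $[t_{\Theta'},t_\Theta+h]$, an interval of length at least $h/2$. On that interval their velocities differ by the constant

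$$I=\int_{t_\Theta}^{t_{\Theta'}}g\tan\theta\,dt\ge(t_{\Theta'}-t_\Theta)\,g\tan(\Theta_1/2).$$

Each vehicle moves by at most $\bar W$, so $Ih/2\le2\bar W$. Therefore $t_{\Theta'}\le t_\Theta+\sigma$.

Now let $\Theta<\Theta_2-\omega\sigma$. By the preceding bound and the rate limit, the level $\Theta_2$ is not reached by time $t_\Theta+\tau$. The maximum of $\theta$ on $[0,t_\Theta+\tau]$ thus lies in $[\Theta,\Theta_2)$, and it is first attained within $\sigma$ of $t_\Theta$. This is an interior maximum, so $\dot\theta=0$ there, and its value is at most $\Theta+\alpha\sigma^2/2$.

Raising the highest pitch by $\alpha\sigma^2$ therefore takes longer than $\tau$. Iterating from $\Theta_1$ gives

$$t_{\Theta_2}\ge\tau\left\lfloor\frac{\Theta_2-\Theta_1-\omega\sigma}{\alpha\sigma^2}\right\rfloor,$$

which has order $h^2$. ∎

A purely open-loop command would be a strategy for every $h$. Theorem 3 therefore shows that no open-loop tilting command has bounded clearance over an interval of thresholds. Some report of the separation is necessary, although it may come arbitrarily late.

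### B. Ramps and Taut Wires

The reference in [1] is a ramp, and the experiment there uses a wire, which cannot push. Each of these choices makes the clearance depend on the delay.

Let $\underline\theta_\Theta$ be the fastest rest-to-rest slew from $\Theta$ to zero. It equals $\Theta/2+\vartheta_{\Theta/2}$ on $[0,L(\Theta/2)]$ and vanishes afterwards. Put

$$v(\Theta)=g\int_0^\infty\tan\underline\theta_\Theta\,dt.$$

**Theorem 4.** *Consider tilting strategies with delay $h$.*

*(a) If the nominal pitch stays at least $\Theta$ on $[t_\Theta,t_\Theta+h]$, as it does on a rising ramp, then*

$$W(\Theta)\ge\frac{gh^2}{2}\tan\Theta\left(1+\frac{\tan\Theta}{\tan\theta_m}\right).$$

*(b) If the nominal pitch is nonnegative at all times, so that a wire stays taut, then*

$$W(\Theta)\ge v(\Theta)\big(h-L(\Theta/2)\big).$$

*Conversely, for every $h$ there is such a strategy with $W(\Theta)\le v(\Theta)h+C$ for all $\Theta\in(0,\theta_m]$.*

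The upper bound uses a probing lemma, which applies to the general dynamics (2).

**Lemma 5.** *Let $\xi_\sigma$, $\sigma\in[0,1]$, be commands on $[-N,N]$ that start and end at hover. Assume that their blocked forces $\Lambda^\sigma(t)$ are continuous in $(\sigma,t)$, with $\Lambda^0=0$. Assume also that, for $\sigma>0$, the component $\Lambda_1^\sigma$ attains its maximum $a_\sigma$ only at $t=0$. Let $p^\sigma$ be the gripper motion for a separation at $t=0$.*

*Play the commands $\sigma=1/M,2/M,\dots,1$, each followed by the hover command for a time $h$. Every plug with $a\le a_1$ separates during the first command with $a_\sigma\ge a$. By the end of the following rest, the separation has been reported. Until then, $(p,\dot p)$ differs from $(p^\sigma,\dot p^\sigma)$ by $o(1)$ as $M\to\infty$, uniformly in $a$.*

*Proof.* The separation occurs at a time $t_*\le0$ of that command, and $\Lambda_1^\sigma(t_*)>a_{\sigma-1/M}$. The errors in position and velocity are at most

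$$(1+2N+h)\int_{t_*}^0|\Lambda^\sigma|\,dt.$$

Any limit point of $(\sigma,t_*)$ as $M\to\infty$ satisfies $\Lambda_1^\sigma(t_*)\ge a_\sigma$. Hence $\sigma=0$ or $t_*=0$ at that point, and the integral vanishes there. Compactness gives uniform convergence. ∎

*Proof of Theorem 4.* (a) At time $t_\Theta+h$, the displacement is at least $ah^2/2$ and the speed is at least $ah$. The deceleration is at most $g\tan\theta_m$, so the vehicle travels at least a further $(ah)^2/(2g\tan\theta_m)$.

(b) Shift time so that $t_\Theta=0$, and let $\theta$ be the nominal pitch. Since $\dot\theta(0)\ge0$, we have $\theta\ge\Theta-D(t)$. The right side equals $\underline\theta_\Theta$ until it reaches $\Theta/2$.

A pitch that remains nonnegative cannot descend through a height $u$ faster than $\min\{\omega,\sqrt{2\alpha u}\}$. This is the speed of $\underline\theta_\Theta$ at heights $u\le\Theta/2$. Thus $\theta$ reaches no lower level earlier than $\underline\theta_\Theta$ does, and so $\theta\ge\underline\theta_\Theta$. Consequently

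$$x(h)\ge g\int_0^h(h-t)\tan\underline\theta_\Theta\,dt\ge v(\Theta)\big(h-L(\Theta/2)\big).$$

For the converse, apply Lemma 5 to the pitches $\underline\theta_{\sigma\theta_m}(|t|)$, with $N=L(\theta_m/2)$. At the separating command, $0\le\sigma\theta_m-\Theta<\theta_m/M$. Until the end of the rest, the velocity therefore lies between $-o(1)$ and $v(\Theta)+o(1)$. The distance swept is at most $v(\Theta)(N+h)+o(1)$. A time-stretched FF command then stops the vehicle within a bounded distance. ∎

### C. Other Arm Motions

Delay tolerance does not require $p_{CE}$ to be constant. We consider two further settings under Assumptions 1 and 2.

The first is the nonlinear model with frozen joints, as commanded in [1].

The second is an arbitrary manipulator linearized at hover, in three dimensions. Let $\xi$ now denote the deviation from hover. Then (1) becomes

$$\Lambda=P\xi+Q\ddot\xi,$$

where $P$ has rank three and hence a right inverse $P^+$. In this setting we replace (3) by $(\xi,\dot\xi,\ddot\xi)\in\mathcal C$. The set $\mathcal C$ is compact and convex, contains $0$ in its interior, and is invariant under $\dot\xi\mapsto-\dot\xi$. A *steady pull* is a command that is constant at the separation and for some time $h_0>0$ after it, however short. It may then continue with any admissible recovery.

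**Theorem 5.** *(a) Freeze the joints, keep $\phi=\psi=0$, and impose (3). For every $\bar a<g\tan\theta_m$ there is a radius, depending on the arm but not on $h$, with the following property. For every $h$, some strategy with delay $h$ extracts all plugs with $a\le\bar a$ and keeps the gripper within that radius of the socket.*

*(b) In the linearized model, suppose that a steady pull at force $m\bar a$ keeps the gripper in a compact convex set $K$. Then there is $p_0\in K$ such that, for all $\varepsilon\in(0,\bar a)$ and all $h$, some strategy with delay $h$ extracts all plugs with $a\le\bar a-\varepsilon$ and keeps the gripper within $\varepsilon$ of $K-p_0$.*

*Proof.* In both parts we construct commands for Lemma 5, independent of $h$, with $\dot p^\sigma(N)=0$. The reference motion then stays still during the rest. The remaining small velocity $v$ is removed by a command with $Tn/m-ge_3=-v\beta(t)$, or with $\xi=-P^+v\beta(t)$ in the linearized model.

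Let $u\ne0$ be even, smooth and compactly supported. We use the following consequence of the Cauchy–Schwarz inequality: the autocorrelation of a nonzero compactly supported function attains its largest absolute value only at $0$.

(a) Let $b$ be the positive multiple of $-u*u$ with $\ddot b(0)=1$. Then $\ddot b$ is a multiple of the autocorrelation of $\dot u$, and $b^{(4)}(0)<0$. For a large stretch factor $\rho$, command

$$\tan\theta(t)=\sigma\tan\theta_m\;\ddot b(t/\rho),\qquad T=mg/\cos\theta.$$

This satisfies (3). By (1),

$$\Lambda_1^\sigma(t)=\sigma\big[g\tan\theta_m\;\ddot b+\rho^{-2}E_\sigma\big](t/\rho),$$

where $E_\sigma$ comes from $\ddot p_{CE}$. It is even, and it is bounded in $C^2$ uniformly in $\sigma$ and $\rho$.

The maximum of $\ddot b$ is unique and nondegenerate. For large $\rho$, the maximum of $\Lambda_1^\sigma$ is therefore still attained only at $0$, and $a_1\ge\bar a$. The vector $\Lambda^\sigma$ is the second derivative of an even, compactly supported function. Hence $\dot p^\sigma(N)=0$, and $p^\sigma$ is bounded independently of $\sigma$ and $h$. Lemma 5 proves (a).

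(b) *Step 1: a two-sided motion with maximal force at rest.* Place the separation at $t=0$ and extend $(\xi,p)$ evenly. Convolve with a smooth probability kernel supported in $(-h_0,h_0)$. By the symmetry and convexity assumptions, the result is an admissible free motion on $\mathbb R$ with $p\in K$ and $\Lambda_1(0)=\bar a$. All its derivatives are bounded.

Put $a^*=\sup\Lambda_1\ge\bar a$. By the Arzelà–Ascoli theorem, a limit of time shifts attains this supremum at $0$. Average that limit with its time reversal. We obtain an even admissible motion, again denoted by $(\xi,p)$, with

$$p\in K,\qquad\dot p(0)=0,\qquad\Lambda_1\le\Lambda_1(0)=a^*.$$

Set $p_0=p(0)$.

*Step 2: a finite command.* The function $y=p-p_0-Q\xi$ is bounded with all its derivatives, and $\ddot y=P\xi$. Let $s_N$ be the dilation by $N$ of a fixed even smooth cutoff with values in $[0,1]$. Choose it to equal $1$ on $[-N/2,N/2]$ and to have support in $(-N,N)$. Define

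$$\xi_N=s_N\xi+P^+(2\dot s_N\dot y+\ddot s_Ny),\qquad p_N=s_Ny+Q\xi_N.$$

Then $\ddot p_N=P\xi_N+Q\ddot\xi_N$. Moreover, $p_N(0)=\dot p_N(0)=0$, and $p_N$ vanishes for $t\ge N$. Uniformly in time,

$$(\xi_N,\dot\xi_N,\ddot\xi_N)=s_N(\xi,\dot\xi,\ddot\xi)+O(1/N),$$

$$p_N=s_N(p-p_0)+O(1/N),\qquad\ddot p_N=s_N\Lambda+O(1/N).$$

The constants here depend on the motion from Step 1.

*Step 3: a strict peak.* Put

$$\mathcal L=\partial_t^2+(e_1^\top QP^+e_1)\,\partial_t^4,\qquad b=u*\mathcal Lu,\qquad\xi_b=P^+e_1\ddot b.$$

The axial blocked force of $\xi_b$ is $\mathcal Lu*\mathcal Lu$. Here $\mathcal Lu\ne0$, since $u$ has compact support. This force is thus an autocorrelation with a strict positive maximum at $0$. The full blocked force of $\xi_b$ is the second derivative of an even, compactly supported function, so it leaves no final velocity.

Take

$$\hat\xi=(1-\kappa)\xi_N+\kappa'\xi_b.$$

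Choose $\kappa\in(0,\varepsilon/\bar a)$, then $\kappa'>0$ small, and then $N$ large. The command $\hat\xi$ is admissible because $0$ is interior to $\mathcal C$.

Its axial force at $0$ exceeds $(1-\kappa)a^*$ by a fixed positive amount. It is strictly smaller elsewhere on $[-N/2,N/2]$, and it is at most $(1-\kappa)a^*+O(1/N)$ outside that interval. The maximum is therefore unique and at least $\bar a-\varepsilon$.

The set $K-p_0$ is convex and contains $0$. The motions generated by $\sigma\hat\xi$ thus stay within $O(\kappa'+1/N)$ of it. Apply Lemma 5 to $\xi_\sigma=\sigma\hat\xi$. ∎

## VI. NUMERICAL EXAMPLE & DISCUSSION

### A. Numerical Example

Take $\theta_m=20^\circ$ and $\Theta=14.4^\circ$, the pitch limit and the largest tracked pitch reported in [1]. The dynamic limits are not reported there, so for illustration we take $\alpha=20\ \mathrm{rad/s^2}$ and $\omega=4\ \mathrm{rad/s}$. Then (7) gives $R(\Theta)\approx0.053$ m, and $v(\Theta)\approx0.28$ m/s. The table evaluates our formulas and contains no measured data.

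| Tilting strategy | Clearance at $h=0.5$ s | Clearance at $h=1$ s |
|---|---|---|
| Rising ramp (Theorem 4a) | at least 0.53 m | at least 2.1 m |
| Any pull with a taut wire (Theorem 4b) | at least 0.077 m | at least 0.21 m |
| Rocking with a rigid grip (Theorem 2) | 0.053 m $+\,2\varepsilon$ | 0.053 m $+\,2\varepsilon$ |

### B. Discussion

The exact value (12) concerns pulling by tilting. A fast jerk of the arm, or an impact on a slack wire, produces force by another mechanism and is not subject to Theorem 1. Theorem 5 gives upper bounds for other arm motions but does not identify their optimum.

The limits (3) are imposed on the pitch and must be ones that the inner loop can meet in both modes. Motor lag and drag are covered only as far as they fit within the small error allowed in Theorem 2. That allowance scales as $h^{-2}$ for large $h$. This order is natural, since an unnoticed acceleration bias $d$ displaces any vehicle by $dh^2/2$.

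The lower bounds in Theorems 3 and 4 assume that no faster signal reveals the separation. Plugs whose friction drops during sliding are not covered, and we have not tested the strategy on hardware.

## VII. CONCLUSION

For an aerial manipulator that follows its commands and pulls a rigidly gripped plug by tilting at constant altitude, the minimum clearance is $R(\Theta)$. Knowing the threshold or detecting the separation instantly does not reduce it, because a slowly growing rocking motion approaches this value under any finite delay. The delay instead sets the task time, whose optimal order is quadratic. A rising ramp or a taut wire cannot have this property. The optimal clearance for fast arm motion and for plugs with decreasing friction remains open.
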